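# Pathwise Identities for Estimators of Bivariate Extreme Value Copulas

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

An extreme value copula describes the limiting dependence between component-wise maxima. In two dimensions, Pickands [10] showed that it is determined by a function of one variable. With unit exponential margins, a pair $(X,Y)$ having such a survival copula satisfies

$$\Pr(X>x,\,Y>y)=\exp\left\{-(x+y)A\left(\frac{y}{x+y}\right)\right\}\tag{1}$$

for $x,y\ge0$ with $x+y>0$. The *Pickands dependence function* $A$ is convex, and $\max(1-t,t)\le A(t)\le1$ on $[0,1]$.

Nonparametric estimators of $A$ for known margins were given by Pickands [10], Deheuvels [3] and Capéraà, Fougères and Genest (CFG) [2], and were studied together by Segers [11]. Suzukawa [12] placed them in one class indexed by a power $\lambda\ge0$. The main result of [12], Theorem 4, states asymptotic normality and expansions of the mean and variance with remainder $O(n^{-2})$. Its constants are explicit in terms of $A$.

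Most of the proof in [12] is the evaluation of a covariance, by a technique credited there to Segers [11], who treated $\lambda=1$ and $\lambda=0$. It begins with the conditional distribution of $Y$ given $X$, which involves the derivative $A'$. A double integral is reduced by three substitutions, and $A'$ is removed by integration by parts. The case $\lambda=0$ is then recovered by a second-order limit calculation.

Another approach integrates joint survival probabilities, as in Genest and Segers [4]. In this way Gudendorf and Segers [5, Remark 2.3] expressed the covariance for $\lambda=0$, in any dimension, as a double integral. Related moment formulas include that of Tawn [13] for $E[XY]$, its interpretation as twice an area by Molchanov [9, Proposition 5.3], and those of Koch [6] for powers of Hüsler–Reiss vectors.

This paper gives a simpler proof. The covariance formulas turn out to be the expectations of two elementary identities, each valid for every pair of positive numbers $(X,Y)$. They therefore follow from moments of the univariate exponential distribution. No conditional distribution, derivative of $A$, integration of a bivariate law or limit in $\lambda$ is needed.

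The statement in [12] requires one correction. For $\lambda>0$ the estimator may have no mean at any sample size, and then its two moment expansions are false. We prove asymptotic normality without restriction. We prove the expansions whenever the estimator has a finite mean for at least one sample size, which is also necessary for them to hold.

Section 2 recalls the estimators. Section 3 states the identities, the covariance formulas and the theorem. Section 4 shows that the mean can fail to exist, and Section 5 contains closing remarks. The Appendix contains the proofs.

## 2. The class of estimators

Put $\xi(0)=X$, $\xi(1)=Y$ and

$$\xi(w)=\min\left(\frac{X}{1-w},\frac{Y}{w}\right),\qquad 0<w<1 .$$

By (1), $\Pr\{\xi(w)>x\}=e^{-xA(w)}$. Hence, for $p>-1$,

$$E[\xi(w)^p]=\frac{\Gamma(1+p)}{A(w)^p},\qquad E[\log\xi(w)]=-\log A(w)-\gamma,\qquad \mathrm{Var}[\log\xi(w)]=\frac{\pi^2}{6},\tag{2}$$

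where $\gamma$ is Euler's constant.

For $\lambda>0$, the Box and Cox [1] transformation and a normalized version of it are

$$\varphi_\lambda(x)=\frac{x^\lambda-1}{\lambda},\qquad \psi_\lambda(x)=\frac1\lambda\left\{\frac{x^\lambda}{\Gamma(1+\lambda)}-1\right\}.$$

For $\lambda=0$, set $\varphi_0(x)=\log x$ and $\psi_0(x)=\log x+\gamma$. In both cases $\psi_\lambda$ differs from $\varphi_\lambda/\Gamma(1+\lambda)$ by a constant. By (2), $E[\psi_\lambda\{\xi(w)\}]=\varphi_\lambda\{1/A(w)\}$, which vanishes at $w=0$ and $w=1$.

Let $(X_i,Y_i)$, $i\ge1$, be independent copies of $(X,Y)$, with corresponding functions $\xi_i$. Fix $\lambda\ge0$, $t\in[0,1]$ and real weights $a=a(t)$, $b=b(t)$. Define

$$W_i=\psi_\lambda\{\xi_i(t)\}-a\,\psi_\lambda(X_i)-b\,\psi_\lambda(Y_i),\qquad \bar W_n=\frac1n\sum_{i=1}^nW_i .$$

The estimator $\hat A_n=\hat A_\lambda(t;a(t),b(t))$ of [12, equation (9)] is the solution of

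$$\varphi_\lambda(1/\hat A_n)=\bar W_n .\tag{3}$$

The choices $(\lambda,a,b)=(1,0,0)$ and $(1,1-t,t)$ give the Pickands and Deheuvels estimators. The CFG estimators have $\lambda=0$ and $a+b=1$.

Equation (3) has a solution in $(0,\infty)$ exactly when $1+\lambda\bar W_n>0$. We write $\hat A_n=\infty$ when it has none. Thus $\hat A_n=h(\bar W_n)$, where

$$h(x)=\begin{cases}e^{-x},&\lambda=0,\\ (1+\lambda x)^{-1/\lambda},&\lambda>0,\ 1+\lambda x>0,\\ \infty,&\lambda>0,\ 1+\lambda x\le0 .\end{cases}$$

## 3. Asymptotic Properties

The proof rests on the following lemma, which involves no probability.

**Lemma 1.** *Let $X$ and $Y$ be positive numbers, let $0\le s<t\le1$, and put $K(w)=w(1-w)\xi(w)^2$. For every $\lambda>0$,*

$$2\{(1-s)\,t\,\xi(s)\xi(t)\}^\lambda=K(s)^\lambda+K(t)^\lambda+\lambda\int_s^t\frac{K(w)^\lambda}{w(1-w)}\,dw .\tag{4}$$

*Moreover,*

$$\frac12\left\{\log\frac{\xi(t)}{\xi(s)}\right\}^2=\int_s^t\left\{\frac1w\log\frac{\xi(s)}{\xi(w)}+\frac1{1-w}\log\frac{t\,\xi(t)}{w\,\xi(w)}\right\}dw .\tag{5}$$

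The right-hand side of (4) is linear in $\xi^{2\lambda}$, and that of (5) is affine in $\log\xi$. Their expectations can therefore be read from (2). Write

$$\sigma_\lambda(s,t)=\mathrm{Cov}[\varphi_\lambda\{\xi(s)\},\varphi_\lambda\{\xi(t)\}].$$

**Corollary 2.** *Assume (1), and let $0\le s<t\le1$. For $\lambda>0$,*

$$\begin{aligned}\sigma_\lambda(s,t)={}&\frac{\Gamma(1+2\lambda)}{2\lambda^2}\Bigg[\left\{\frac{s}{tA(s)^2}\right\}^\lambda+\left\{\frac{1-t}{(1-s)A(t)^2}\right\}^\lambda\\ &\quad+\frac{\lambda}{(1-s)^\lambda t^\lambda}\int_s^t\frac{\{w(1-w)\}^{\lambda-1}}{A(w)^{2\lambda}}\,dw\Bigg]-\frac{\Gamma(1+\lambda)^2}{\lambda^2\{A(s)A(t)\}^\lambda}.\end{aligned}\tag{6}$$

*For $\lambda=0$,*

$$\sigma_0(s,t)=\frac{\pi^2}{6}+\frac12\left\{\log\frac{A(s)}{A(t)}\right\}^2-\int_s^t\left\{\frac1w\log\frac{A(w)}{A(s)}+\frac1{1-w}\log\frac{tA(w)}{wA(t)}\right\}dw .\tag{7}$$

*For every $t\in[0,1]$, the variances are*

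$$\sigma_\lambda(t,t)=\frac{\Gamma(1+2\lambda)-\Gamma(1+\lambda)^2}{\lambda^2A(t)^{2\lambda}}\quad(\lambda>0),\qquad\sigma_0(t,t)=\frac{\pi^2}{6}.\tag{8}$$

Formula (6) is that of Lemma 1 in [12]. Splitting the logarithms in (7) and integrating $1/w$ and $1/(1-w)$ gives the formula of Corollary 2 in [12]. In the form (7), it applies directly at $s=0$ and $t=1$.

Corollary 2 gives every entry of the covariance matrix of $[\varphi_\lambda\{\xi(t)\},\varphi_\lambda(X),\varphi_\lambda(Y)]$, namely

$$\boldsymbol\Sigma_\lambda(t)=\begin{bmatrix}\sigma_\lambda(t,t)&\sigma_\lambda(0,t)&\sigma_\lambda(t,1)\\ \sigma_\lambda(0,t)&\sigma_\lambda(0,0)&\sigma_\lambda(0,1)\\ \sigma_\lambda(t,1)&\sigma_\lambda(0,1)&\sigma_\lambda(1,1)\end{bmatrix}.$$

With $\boldsymbol\eta'=[1,-a,-b]$, define

$$\tau^2=\frac{\boldsymbol\eta'\,\boldsymbol\Sigma_\lambda(t)\,\boldsymbol\eta}{\Gamma(1+\lambda)^2}.$$

**Theorem 3.** *Let $A$ be any Pickands dependence function. Fix $\lambda\ge0$, $t\in[0,1]$ and real weights $a,b$.*

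*(i) As $n\to\infty$, $\Pr(\hat A_n<\infty)\to1$ and*

$$\sqrt n\,\{\hat A_n-A(t)\}\xrightarrow{L}N\left(0,\;A(t)^{2\lambda+2}\tau^2\right).\tag{9}$$

*(ii) The expansions*

$$E[\hat A_n]=A(t)+\frac{(1+\lambda)A(t)^{2\lambda+1}\tau^2}{2n}+O\left(\frac1{n^2}\right),\tag{10}$$

$$\mathrm{Var}[\hat A_n]=\frac{A(t)^{2\lambda+2}\tau^2}{n}+O\left(\frac1{n^2}\right)\tag{11}$$

*hold if and only if $E[\hat A_m]<\infty$ for at least one $m$. This condition is satisfied whenever $\lambda=0$, and whenever $a=b=0$.*

*(iii) For every finite constant $M>A(t)$, the estimator $\min(\hat A_n,M)$ satisfies (9), (10) and (11) with no further condition.*

Formulas (9)–(11) are the three assertions of Theorem 4 in [12]. Parts (i) and (ii) establish each of them in every case in which its left-hand side is meaningful. In part (iii), any $M>1$ may be used without knowledge of $A$.

## 4. Existence of moments under independence

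In [12], the expansions are deduced from Theorem 4.2.1 of Lehmann [7], which needs derivative bounds over the whole range of the sample mean. The bounds are checked only on $[0,\infty)$, whereas $\bar W_n$ can be negative. The next result shows that this affects the conclusion.

**Proposition 4.** *Let $A\equiv1$, and let $n\ge1$ be arbitrary.*

*(i) If $\lambda>0$, $0<t<1$ and $(a,b)\ne(0,0)$, then with positive probability (3) has no solution in $(0,\infty)$.*

*(ii) For the Deheuvels estimator at $t=1/2$, that is, for $\lambda=1$ and $a=b=1/2$,*

$$E[\hat A_n;\ \hat A_n<\infty]=\infty .$$

By (ii), the expansions cannot in general be restored by assigning other values to the estimator where it is undefined. Part (i) applies to the estimator with $\lambda=1/5$ recommended in [12]. By Theorem 3, the efficiency comparisons in [12] remain valid for the limiting normal variances, and for the leading terms of the mean squared errors after truncation.

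## 5. Concluding Remarks

Identity (4) says that the maximum of a unimodal function on an interval is half the sum of its total variation and its two end values. For $s=0$, $t=1$ and $\lambda=1$, it becomes

$$2XY=\int_0^1\xi(w)^2\,dw .$$

This computes the area of the rectangle $[0,X]\times[0,Y]$ along rays from the origin. Its expectation is the formula of Tawn [13], so it is a pathwise counterpart of the area interpretation of Molchanov [9].

The covariance formulas themselves are due to Segers [11] and Suzukawa [12]. What is added here is their derivation from Lemma 1, together with the exact condition for (10) and (11). The Taylor argument below is the usual delta method for moments (cf. Lehmann [7, Section 4.2]). The fact that the expectation of a convex function of a sample mean decreases with the sample size is also classical (cf. Marshall and Proschan [8]). Both arguments are written out.

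## Appendix

### Proof of Lemma 1.

Let $z=Y/(X+Y)$. Then $\xi(w)=X/(1-w)$ for $w\le z$, and $\xi(w)=Y/w$ for $w\ge z$. Let $c$ be the point of $[s,t]$ nearest to $z$. Then $0<c<1$, and

$$(1-w)\xi(w)\ \text{ is constant on }[s,c],\qquad w\,\xi(w)\ \text{ is constant on }[c,t].\tag{12}$$

One of these intervals may be a single point.

By (12), $K(w)$ is proportional to $w/(1-w)$ on $[s,c]$ and to $(1-w)/w$ on $[c,t]$. So the derivative of $K^\lambda$ is $\lambda K^\lambda/\{w(1-w)\}$ on $(s,c)$, and the negative of this expression on $(c,t)$. Therefore

$$\lambda\int_s^t\frac{K(w)^\lambda}{w(1-w)}\,dw=2K(c)^\lambda-K(s)^\lambda-K(t)^\lambda .$$

Again by (12), $K(c)=(1-c)\xi(c)\cdot c\,\xi(c)=(1-s)\xi(s)\cdot t\,\xi(t)$. This proves (4).

For (5), put $u=\log\{(1-s)/(1-c)\}$ and $v=\log(t/c)$. By (12), the left-hand side is $(u-v)^2/2$. On $(s,c)$ the integrand is

$$\frac1w\log\frac{1-w}{1-s}+\frac1{1-w}\log\frac{c(1-w)}{w(1-c)}=\frac{d}{dw}\left[\log\frac wc\,\log\frac{1-w}{1-s}-\frac12\left(\log\frac{1-w}{1-c}\right)^2\right].$$

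The first product in brackets vanishes at both ends (as a limit if $s=0$), so this interval contributes $u^2/2$. On $(c,t)$ the integrand is $\{\log(w/c)-u\}/w$, which contributes $v^2/2-uv$. The sum is $(u-v)^2/2$. $\square$

### Proof of Corollary 2.

Formula (8) is immediate from (2). For $\lambda>0$, (2) also gives

$$E[K(w)^\lambda]=\Gamma(1+2\lambda)\,\frac{\{w(1-w)\}^\lambda}{A(w)^{2\lambda}} .$$

Take expectations in (4), using Tonelli's theorem, and divide by $2\{(1-s)t\}^\lambda$. This gives $E[\xi(s)^\lambda\xi(t)^\lambda]$. Subtracting $E[\xi(s)^\lambda]\,E[\xi(t)^\lambda]$ and dividing by $\lambda^2$ yields (6).

Since $(1-w)\xi(w)$ is nonincreasing and $w\,\xi(w)$ is nondecreasing, the integrand in (5) is at least $w^{-1}\log(1-w)$. This lower bound is nonrandom and integrable on $(0,1)$, so Tonelli's theorem applies again. By (2), the right-hand side of (5) has expectation equal to the integral in (7). The left-hand side has expectation

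$$\frac{\pi^2}{6}-\sigma_0(s,t)+\frac12\left\{\log\frac{A(s)}{A(t)}\right\}^2 .$$

Equating the two gives (7). $\square$

### Proof of Theorem 3.

Write $A=A(t)$. The $W_i$ are independent and identically distributed, with mean $\mu=\varphi_\lambda(1/A)$ and variance $\tau^2$. They have moments of all orders, being affine combinations of positive powers or logarithms of exponential variables. Since $1+\lambda\mu=A^{-\lambda}>0$, the function $h$ is smooth near $\mu$, where

$$h(\mu)=A,\qquad h'=-h^{1+\lambda}.\tag{13}$$

We treat all cases together by putting $T_n=\min(\hat A_n,M)$ with $A<M\le\infty$.

*Asymptotic normality.* The function $\min(h,M)$ agrees with $h$ near $\mu$, and $\bar W_n\to\mu$ in probability. The central limit theorem and the delta method, with $h'(\mu)=-A^{1+\lambda}$, give (9) for $T_n$. This proves (i) and the first assertion of (iii).

*A fourth-moment bound.* We claim that $E[T_n^4]=O(1)$ if $M<\infty$ or if $E[\hat A_m]<\infty$ for some $m$. Only the second case needs proof. The functions $\log h$ and $h^4$ are convex on $\mathbb R$, with $\infty$ allowed as a value.

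Split $W_1,\dots,W_{4m}$ into four blocks of size $m$, with means $B_1,\dots,B_4$. Convexity of $\log h$ gives $\hat A_{4m}^4\le h(B_1)\cdots h(B_4)$, a product of independent copies of $\hat A_m$. Also, $\bar W_{n+1}$ is the average of its $n+1$ leave-one-out means, so convexity of $h^4$ gives $E[\hat A_{n+1}^4]\le E[\hat A_n^4]$. Hence

$$E[\hat A_n^4]\le (E[\hat A_m])^4,\qquad n\ge4m .$$

*The expansions.* Assume either condition of the claim, and let $D=\bar W_n-\mu$. Then

$$E[D]=0,\qquad E[D^2]=\tau^2/n,\qquad E[D^3]=O(n^{-2}),\qquad E[D^8]=O(n^{-4}).$$

These follow by expanding the powers, since a product of the $W_i-\mu$ has mean zero if some index occurs only once.

For $k\in\{1,2\}$, let $g=\min(h,M)^k$, and let $P(x)$ be the cubic Taylor polynomial of $g(\mu+x)$ at $x=0$. There is a constant $C$ such that

$$|g(\mu+x)-P(x)|\le Cx^4\{1+g(\mu+x)\}\qquad\text{for all }x\in\mathbb R .$$

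On a small interval $|x|\le\delta$ this is Taylor's theorem. Outside it, both $1$ and $|P(x)|$ are bounded by multiples of $x^4$. By the Cauchy–Schwarz inequality and the claim,

$$\left|E[T_n^k]-E[P(D)]\right|\le C\,\{E[D^8]\}^{1/2}\{E[(1+T_n^k)^2]\}^{1/2}=O(n^{-2}).$$

By (13), $g''(\mu)=k(k+\lambda)A^{k+2\lambda}$. Consequently

$$E[T_n^k]=A^k+\frac{k(k+\lambda)A^{k+2\lambda}\tau^2}{2n}+O(n^{-2}).$$

The case $k=1$ is (10). Subtracting its square from the case $k=2$ gives (11), because $(2+\lambda)-(1+\lambda)=1$. This proves (iii) and the sufficiency in (ii). Necessity holds because (10) asserts a finite mean for large $n$.

*The two special cases.* If $\lambda=0$, then $E[\hat A_m]=(E[e^{-W_1/m}])^m$, and $e^{-W_1/m}$ is a constant multiple of $\xi_1(t)^{-1/m}X_1^{a/m}Y_1^{b/m}$. By Hölder's inequality and (2), its mean is finite when $m>3\max(1,|a|,|b|)$.

If $\lambda>0$ and $a=b=0$, the arithmetic–geometric mean inequality gives

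$$\hat A_2\le\Gamma(1+\lambda)^{1/\lambda}\{\xi_1(t)\xi_2(t)\}^{-1/2},$$

which has a finite mean by independence and (2). $\square$

### Proof of Proposition 4.

Here $X_1$ and $Y_1$ are independent. For $\lambda>0$,

$$1+\lambda W_1=\frac{\xi_1(t)^\lambda-aX_1^\lambda-bY_1^\lambda}{\Gamma(1+\lambda)}+a+b .\tag{14}$$

(i) If $a>0$, then (14) is negative when $Y_1\le1$ and $X_1$ is large enough, because $\xi_1(t)\le Y_1/t$. The case $b>0$ is symmetric. In the remaining case $a+b<0$, and (14) is negative when $X_1$ and $Y_1$ are both small enough. Thus

$$\Pr(1+\lambda\bar W_n<0)\ge\{\Pr(1+\lambda W_1<0)\}^n>0 .$$

(ii) By the lack of memory property, $U_i=2\min(X_i,Y_i)$ and $V_i=|X_i-Y_i|$ are independent unit exponentials. Since $\xi_i(1/2)=U_i$ and $X_i+Y_i=U_i+V_i$, (14) gives $W_i=(U_i-V_i)/2$, a Laplace variable. Hence $1+\bar W_n$ has a continuous, strictly positive density $f_n$ on $\mathbb R$, and

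$$E[\hat A_n;\ \hat A_n<\infty]=\int_0^\infty\frac{f_n(x)}{x}\,dx=\infty .\qquad\square$$

## Abstract

We give a short proof of Suzukawa's asymptotic formulas for Box–Cox estimators of the Pickands dependence function, at a fixed point and for independent bivariate observations with known margins. Two deterministic identities reduce the required covariances to moments of the exponential distribution. Asymptotic normality holds for every dependence function, every power $\lambda\ge0$ and all real weights. The mean and variance expansions, with remainder $O(n^{-2})$, hold exactly when the estimator has a finite mean for some sample size. This condition is absent from the original statement and can fail. It always holds for $\lambda=0$ and for zero weights, and it is unnecessary after truncation at any fixed level above one.

**Keywords**

Box–Cox transformation, delta method, extreme value copula, pathwise identity, Pickands dependence function
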